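# AN UNCONDITIONAL LOWER BOUND FOR GENERALIZED QUADRATIC PROGRAMMING WITH EXACT ROOT-FINDING AND QUADRATIC PROGRAMMING SUBROUTINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the curvature matrices of a generalized quadratic program are multiples of the identity, one quadratic program decides whether its constraints are consistent. We show that, when the matrices are only required to lie within a fixed distance of the identity, no strongly polynomial procedure decides consistency, even if it can solve quadratic programs and compute eigenvalues and polynomial roots exactly. A procedure here is a computation tree which reads its data through semialgebraic subroutines and is correct on all rational data. The size of an algebraic number is measured by its Weil height, with no limit on its degree.

More generally, in $N$ variables, polynomially bounded heights force the number of steps, or the algebraic complexity of some subroutine, to be $2^{\Omega(N^{1/3})}$. If instead these two quantities are polynomially bounded and heights are unrestricted, then $\Omega(N/\log^3N)$ nested calls are needed. No unproved hypothesis is used.

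**KEY WORDS**

Generalized quadratic program, convex quadratic constraints, strongly polynomial algorithm, root finding, lower bound, Weil height.

## 1. INTRODUCTION

Given numbers $f_j$, vectors $g_j\in\mathbb R^N$ and positive definite matrices $H_j$, the *generalized quadratic program* (GQP) is

$$\min_{h\in\mathbb R^N}\{\langle g_0,h\rangle+\tfrac12\langle h,H_0h\rangle \mid f_j+\langle g_j,h\rangle+\tfrac12\langle h,H_jh\rangle\le0,\ \ j=1,\dots,p\}. \tag{1.1}$$

It supplies the search direction in feasible descent methods which model the curvature of each constraint separately [Pol.1]. Wiest and Polak [Wie.1] pointed out two obstacles to its use: no finite procedure for (1.1) was available, and its constraints can be inconsistent. They circumvented both when the $H_j$ are multiples of the identity, a case which reappears in the moving balls method [Aus.1]. Their subprocedure uses a quadratic program (QP), a projection and the roots of scalar quadratics. In that case consistency is settled by a single QP. Indeed, after each $H_j$ is scaled to $I$, one need only minimize $\frac12|h|^2+\max_j\{f_j+\langle g_j,h\rangle\}$.

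We ask whether general curvature matrices can be handled by a longer procedure of the same kind. Such a procedure might call many QPs, eigenvalue problems, trust region problems and simpler GQPs. We show that the answer is negative already for the following problem, in which $\eta\in(0,1)$ is arbitrary.

**CONS$(N,\eta)$:** Given $p=N+2$ constraints as in (1.1), with rational data and $\|H_j-I\|\le\eta$, decide whether they are consistent.

We allow any subroutine whose graph is described by at most $2^T$ integer polynomials of degree at most $T$ and coefficient norm at most $2^T$. We let $D$ bound their degree in the output variable. Our main result, Theorem 5.2, concerns procedures making at most $T$ such calls, where $T\ge\max\{2,N,D,1/\eta\}$. On some input of length $T^{O(1)}$, any such procedure for CONS$(N,\eta)$ handles a number whose height $\mathcal H$ satisfies

$$T^{O(1)}(\mathcal H+1)\ \ge\ 2^{N/\lceil\log_22D\rceil^2}. \tag{1.2}$$

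The height of a rational number is essentially its bit length. Hence there is no strongly polynomial procedure in the sense of [Tar.2, Gro.1], even after exact QP solvers and root finders are added to the arithmetic operations. An exact solver for regular GQPs with $N^{1/4}$ independent curvature matrices does not help either. Convex quadratic constraints are special second-order cone and semidefinite constraints, so the same conclusion applies to those feasibility problems.

Strongly polynomial algorithms are known for linear programs with small integer matrices [Tar.2], and were recently obtained for the corresponding separable QPs [Cui.1]. Problems with a fixed number of quadratic constraints are treated in [Bar.1, Bie.1]. Semidefinite feasibility lies in NP $\cap$ co-NP in the real-number model [Ram.1]. Evidence for its difficulty has come from reductions from problems whose complexity is itself unsettled [Tar.1, Bod.1]; see also the discussion in [Slo.1].

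Two kinds of earlier lower bound are closest to ours.

- The high algebraic degree of an optimal solution [Baj.1, Nie.1] can prevent its computation from roots of low degree. This says nothing about a yes-or-no answer. For example, the sign of $k-a^{1/\ell}$ can be found without extracting any root.
- A procedure using only rational operations must compute a multiple of the equation of the boundary of the set it decides [Blu.1]. This gives lower bounds on parallel time [Cuc.1] and in Koiran's weak model [Cuc.2]. The case $D=1$ of (1.2) is close in spirit to these results. The argument fails once roots are allowed, since $n$ square roots of small height already decide a set whose boundary has degree $2^n$.

Ben-Or's method [Ben.1] admits square roots, but yields only polynomial bounds for sets of this kind. The contribution of this paper is the case $D\ge2$. We know of no earlier unconditional superpolynomial bound for a convex feasibility problem in a model with root extraction.

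Our proof runs the procedure on an integer input at which the constraints are only just consistent. Some quantity in the run must vanish there without vanishing identically. Modulo each of exponentially many primes, the input lies on $\ell$ branches of the boundary, where $\ell>D$ is prime. Roots of degree less than $\ell$ cannot separate these branches. Therefore the leading Taylor coefficient of the vanishing quantity is divisible by these primes, except where the run itself degenerates. The product formula then forces large heights. The link between decision procedures and divisibility by all small primes goes back to [Shu.1], and the comparison of local estimates through the product formula is standard in diophantine geometry [Bom.1].

The result is not a lower bound for Turing machines. A procedure is not given the numerators, denominators or encoding length of its data, and a radical of order $\ell$ counts as a root of degree $\ell$. We do not exclude polynomially many steps on numbers of superpolynomial height.

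Section 2 defines procedures and describes their behavior at a boundary point. Section 3 constructs the hard problems, and Section 4 contains the local estimates. The lower bounds are proved in Section 5. Results quoted from the literature are collected in the Appendix.

## 2. PROPERTIES OF FINITE PROCEDURES

The *norm* of an integer polynomial is the sum of the absolute values of its coefficients. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

**Definition 2.1:** A real-valued function $g$ on a subset of $\mathbb R^d$, $0\le d\le T$, is a *subroutine of complexity $T$ and degree $D$* if there is a family of at most $2^T$ polynomials in $\mathbb Z[w_1,\dots,w_d,u]$ such that

(i) each has total degree at most $T$, degree at most $D$ in $u$, and norm at most $2^T$;

(ii) their signs at $(w,u)$ determine whether $(w,u)$ lies on the graph of $g$. □

If $u=g(w)$, then some member $P$ of the family satisfies

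$$P(w,u)=0,\qquad P(w,\cdot)\not\equiv0. \tag{2.1}$$

Otherwise a small change in $u$ would preserve all signs, and $g$ would not be single-valued.

**Definition 2.2:** A *$(T,D)$-procedure* with input $x\in\mathbb R^\nu$, $\nu\le T$, is a tree of depth at most $T$ whose leaves are labeled yes or no. Each internal node does one of two things:

(i) it applies a subroutine of complexity $T$ and degree $D$ to some of the inputs and earlier results, and branches three ways on the sign of the result;

(ii) it branches on the toss of a fair coin.

A *run* on $x$ is a path followed with positive probability. The procedure *decides* a problem if, on every rational instance, it calls subroutines only within their domains and answers correctly with probability greater than $1/2$. □

Different trees may be used in different dimensions. By (2.1), all results obtained from a rational input are algebraic numbers. The *height of a run*, $\mathcal H$, is the largest absolute logarithmic Weil height $\operatorname{ht}(z)$ of its inputs and results (see Theorem A.3).

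For a reduced fraction, $\operatorname{ht}(a/b)=\log\max\{|a|,|b|\}$. A root of a nonzero integer polynomial has height at most the logarithm of the norm of that polynomial. A bound on height places no bound on degree. For example, a sum of $n$ square roots of small integers has small height.

We call a sequence of procedures *strongly polynomial* if the number of calls and the number of arguments of each call are polynomial in $N$, and $\mathcal H$ is polynomial in the encoding length of the input.

**Proposition 2.1:** *The following functions of $d\ge2$ or fewer numbers are subroutines.*

(a) *The arithmetic operations (degree 1) and the square root (degree 2), with complexity $O(1)$.*

(b) *The least real root exceeding a given number of a polynomial given by all its coefficients, and the least real eigenvalue exceeding a given number of a matrix, with complexity $d^{O(1)}$.*

(c) *Any coordinate of the least-norm solution of a solvable linear or convex quadratic program, with complexity $d^{O(1)}$ and degree 1.*

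(d) *Any coordinate of the solution of (1.1), with complexity $d^{O(r)}$, provided that a Kuhn-Tucker point exists, $H_0\succ0$, $H_j\succeq0$, and the matrices are given as combinations $H_j=\sum_{i=1}^r\alpha_{ji}B_i$ of $r$ symmetric matrices.*

**Proof:** Part (a) is clear. For (b), the graph consists of the data and those $u>u_0$ for which $u$ is a root and $(u_0,u)$ contains no root. This description has one quantified variable, so Theorem A.1 applies.

(c) Consider minimizing $\frac12\langle h,Hh\rangle+\langle g,h\rangle$ over a polyhedron. If $h$ is a solution, then the solution set consists of the feasible $h'$ with $Hh'=Hh$ and $\langle g,h'\rangle=\langle g,h\rangle$. The least-norm solution is therefore characterized by two sets of Kuhn-Tucker conditions. Once the active set is fixed, these are linear equations and inequalities in $h$ and the multipliers.

A consistent linear system has a *basic* solution, in which some unknowns are zero and the others are given by Cramer's rule. There are $2^{d^{O(1)}}$ choices of active set and basis. For each choice, the validity of the basic solution and the equation $u=h_i$ are sign conditions on polynomials whose degree and log-norm are $d^{O(1)}$. These polynomials have degree at most 1 in $u$. Convexity is expressed by the signs of principal minors.

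(d) Fix an active set $\mathcal I$ and vectors $\theta,\zeta\in\mathbb R^r$. Consider the following linear system in $(h,\mu)$, with $\mu\ge0$ supported on $\mathcal I$:

$$\sum_i\theta_iB_ih+g_0+\sum_j\mu_jg_j=0,\qquad \theta_i=\alpha_{0i}+\sum_j\mu_j\alpha_{ji}, \tag{2.2a}$$

$$f_j+\langle g_j,h\rangle+\sum_i\alpha_{ji}\zeta_i\le0,\quad\text{with equality for } j\in\mathcal I. \tag{2.2b}$$

Together with the equations $\zeta_i=\frac12\langle h,B_ih\rangle$, these are the Kuhn-Tucker conditions.

The difference $\Delta h$ of two solutions of (2.2a-b) satisfies $\langle\Delta h,\sum_i\theta_iB_i\Delta h\rangle=0$. Since $\sum_i\theta_iB_i=H_0+\sum_j\mu_jH_j\succ0$, we get $\Delta h=0$. Hence we may again restrict attention to basic solutions. The graph is thus a union of $2^{d^{O(1)}}$ sets, each described with only the $2r$ quantified variables $\theta,\zeta$. Theorem A.1 completes the proof. □

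Part (d) includes the GQP of [Wie.1], with any number of constraints ($r=1$), and convex trust region problems ($r=2$). A subroutine need not be easy to compute. The permanent and the value of a 0-1 linear program also have polynomial complexity in the sense of Definition 2.1.

For the rest of this section, fix a $(T,D)$-procedure, with $T\ge4$, which decides membership in a set $X\subset\mathbb R^\nu$.

**Lemma 2.1:** *Let $x^*\in X$ be a rational point which is a limit of rational points outside $X$. Then some run on $x^*$ begins with numbers $z_1,\dots,z_t$, where $t\le2T$ and $(z_1,\dots,z_\nu)=x^*$, for which there are polynomials $G_s\in\mathbb Z[Z_1,\dots,Z_s]$, $\nu<s\le t$, and $P\in\mathbb Z[Z_1,\dots,Z_t]$ with the following properties.*

(a) *All have total degree at most $T$. The norm of $P$ is at most $2^T$. Each $G_s$ has norm at most $4^T$ and degree at most $D$ in $Z_s$.*

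(b) *$G_s(z)=0$ and $\delta_s\triangleq(\partial G_s/\partial Z_s)(z)\ne0$. Hence the equations $G_s=0$ define holomorphic germs $Z_s(x)$ at $x^*$, with $Z_s(x^*)=z_s$ and $Z_s(x)=x_s$ for $s\le\nu$.*

(c) *The germ $F(x)\triangleq P(Z_1(x),\dots,Z_t(x))$ vanishes at $x^*$, but not identically.*

*Furthermore, the list $(G_{\nu+1},\dots,G_t,P)$ belongs to a set of at most $2^{3T^2}$ lists which depends only on the procedure.*

**Proof:** Consider any run on $x^*$. At each call choose a polynomial as in (2.1). If the result is a root of multiplicity $\mu$, let $G_s$ be the $(\mu-1)$st derivative of this polynomial in $u$, divided by $(\mu-1)!$. These $G_s$ satisfy (a) and (b), and the germs $Z_s$ are real for real $x$.

At the call which produces $z_s$, consider the members of the defining family together with the polynomial $Z_s$. Suppose that, in every run, each such polynomial which vanishes at $z$ vanishes identically on the germs. Then all their signs are constant for real $x$ near $x^*$. By induction along the run, $Z_s(x)$ is the result of the call on input $x$, and the same branch is taken. The probability of answering yes is therefore constant near $x^*$, which contradicts correctness. Hence one of these polynomials satisfies (c), and we end the list at that call.

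A list is determined by its last node, by a polynomial and a multiplicity at each call up to that node, and by $P$. There are at most $3^T(T2^T)^T(2^T+1)\le2^{3T^2}$ possibilities. □

**Lemma 2.2:** *There is a nonzero polynomial $A\in\mathbb C[x]$ of degree at most $2^{4T^2}$, depending only on the procedure, such that every $F$ obtained in Lemma 2.1 divides $A$ in the ring of holomorphic germs at $x^*$.*

**Proof:** For each list, consider the subset of $\mathbb C^{t+1}$ defined by the equations $G_s=0$ and $Z_{t+1}=P$. By Theorem A.2, the degrees of its irreducible components add up to at most $T^{T+1}$.

Call a component $Y$ *relevant* if the closure of its projection to the coordinates $(x,Z_{t+1})$ is a hypersurface other than $\{Z_{t+1}=0\}$. The irreducible equation $E_Y$ of this hypersurface has degree at most $\deg Y$, and $E_Y(x,0)\not\equiv0$. Let $A$ be the product of the polynomials $E_Y(x,0)$ over all lists and all relevant components. Its degree is at most $2^{3T^2}T^{T+1}\le2^{4T^2}$.

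Near $(z,0)$, the set defined by the list is the graph of $(Z_{\nu+1},\dots,Z_t,F)$. This graph lies in one component $Y$, of dimension $\nu$. The component is relevant because $F\not\equiv0$. The identity $E_Y(x,F(x))\equiv0$ shows that $F$ divides $E_Y(x,0)$. □

## 3. A FAMILY OF NEARLY SPHERICAL CONSTRAINTS

Fix a prime $\ell$, an integer $n\ge1$, and a number $\eta_0\le1/4$ whose reciprocal is a positive integer. Put $e_0=\ell$ and $e_j=\lceil e_{j-1}/2\rceil$. This sequence first reaches 1 at the index $m=\lceil\log_2\ell\rceil$. Let $\varepsilon_j=2e_j-e_{j-1}\in\{0,1\}$. Since $e_{m-1}=2$, we have $\varepsilon_m=0$. Such halving chains are familiar from the representation of means by quadratic inequalities; cf. [Rez.1].

The variables are $y_{ij}$, for $1\le i\le n$ and $1\le j\le m$. The parameters are

$$x=(a,c,k)\in\mathbb R^n\times\mathbb R^{nm}\times\mathbb R,$$

so that $\nu=n+nm+1$. With the convention $y_{i0}=a_i$, define

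$$r_{ij}(y)=y_{ij}^2-y_{i,j-1}\,y_{im}^{\varepsilon_j},\qquad Q(y)=\sum_{i,j}\pi_jr_{ij}(y), \tag{3.1}$$

where $\pi_j=1$ for $j<m$ and $\pi_m=1+\frac14\sum_{j=2}^m\varepsilon_j$. We study the system

$$\Sigma(x):\qquad Q\le0,\qquad Q+\eta_0r_{ij}\le0\ \ \forall i,j,\qquad Q-\langle c,y\rangle+k\le0. \tag{3.2}$$

Introduce the coordinates $h_{im}=y_{im}$ and $h_{ij}=y_{ij}-\frac12\varepsilon_{j+1}y_{im}$ for $j<m$. Completing squares shows that the quadratic part of $Q$ is $|h|^2$. Since $y_{ij}^2\le\frac54|h|^2$ for $j\ge1$, the quadratic part of $r_{ij}$ is at most $3|h|^2$ in absolute value. After division by 2, therefore, (3.2) consists of $nm+2$ constraints of the form (1.1) with

$$\|H_j-I\|\le3\eta_0<1. \tag{3.3}$$

The matrices do not depend on $x$, and the remaining data are affine in $x$.

For $\xi=(b,c)$, where $b$ has $n$ entries, define

$$\varphi(b,c)=\sum_{i,j}c_{ij}b_i^{e_j},\qquad \Phi(b,c,\tau)=\big((b_1^\ell,\dots,b_n^\ell),\ c,\ \varphi(b,c)+\tau\big). \tag{3.4}$$

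When $a_i=b_i^\ell$, every $r_{ij}$ vanishes at the point $y(b)$ with coordinates $b_i^{e_j}$. Let $J(b)$ be the Jacobian matrix of $(r_{ij})$ with respect to $y$ at that point.

**Lemma 3.1:** (a) *$J(b)$ is invertible over every field in which $\ell b_1\cdots b_n\ne0$.*

(b) *Let $b$ be real, let $0\le\lambda_{ij}\le W$, put $\Lambda=4(1+nmW/\eta_0)$, and let*

$$c=\sum_{i,j}(\Lambda\pi_j+\lambda_{ij})\nabla r_{ij}(y(b)). \tag{3.5}$$

*Then $\Sigma(\Phi(b,c,\tau))$ is consistent if and only if $\tau\le0$.*

**Proof:** (a) The matrix is block diagonal. Write a null vector of the $i$th block as $(s_jb_i^{e_j})_j$, and put $s_0=0$. Then $s_{j-1}=2s_j-\varepsilon_js_m$ for all $j$. Downward induction gives $s_j=e_js_m$. In particular $0=s_0=\ell s_m$, so the vector is zero.

(b) If $\tau\le0$, then $y(b)$ satisfies (3.2). For the converse, add the constraints with the nonnegative weights $\Lambda-1-\sum\lambda_{ij}/\eta_0$, $\lambda_{ij}/\eta_0$ and $1$, respectively. The sum is the convex function

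$$\Lambda Q+\sum_{i,j}\lambda_{ij}r_{ij}-\langle c,y\rangle+k.$$

By (3.5) its gradient vanishes at $y(b)$, where its value is $\tau$. If $\tau>0$, it is positive everywhere, and so (3.2) is inconsistent. □

We call a prime $q$ *resonant* for an integer point $\xi=(b,c)$ if $q\nmid\ell b_1\cdots b_n$ and there is a nonempty set $S\subset\{1,\dots,n\}$ such that

$$\chi_j(b,c)\triangleq\sum_{i\in S}c_{ij}b_i^{e_j}\equiv0\pmod q,\qquad j=1,\dots,m. \tag{3.6}$$

**Lemma 3.2:** *Suppose that $T\ge\max\{4,\nu,\ell,1/\eta_0\}$ and that $A\in\mathbb C[x]$ is nonzero, of degree at most $2^{4T^2}$. Then there is an integer point $\xi^*=(b^*,c^*)$ such that*

(a) *the entries of $x^*\triangleq\Phi(\xi^*,0)$ have $O(T^3)$ bits, and $\Sigma(\Phi(\xi^*,\tau))$ is consistent if and only if $\tau\le0$;*

(b) *$A\circ\Phi$ is a power of $\tau$ times a polynomial which does not vanish at $(\xi^*,0)$;*

(c) *some finite set $\mathcal Q$ of primes resonant for $\xi^*$ satisfies*

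$$2^{n/m}=O\Big(T+\sum_{q\in\mathcal Q}\log q\Big). \tag{3.7}$$

**Proof:** Let $W=2^{6T^2}$. Choose the $b_i$ and $\lambda_{ij}$ independently and uniformly from $\{1,\dots,W\}$, and define $c$ by (3.5). Since $\Lambda\pi_j$ is an integer, $c$ is an integer vector. Property (a) holds for every choice, by Lemma 3.1(b) and $\ell\le T$.

The map $\Phi$ is surjective over $\mathbb C$. Hence $A\circ\Phi=\tau^E\tilde A$ with $\tilde A(b,c,0)\not\equiv0$. By Lemma 3.1(a), the map $(b,\lambda)\mapsto(b,c)$ has dense image. Thus $\tilde A(b,c,0)$ is a nonzero polynomial in $(b,\lambda)$, of degree at most $\ell(\ell+1)2^{4T^2}\le2^{5T^2}$. By Theorem A.4(a), property (b) fails with probability at most $2^{-T^2}$.

Let $K=2^{(n-4)/m}$, and let $q$ be a prime with $16T<q\le K$. The probability that $q$ divides some $b_i$ is at most $n/q\le1/16$. Condition on a vector $b$ for which this does not happen. The residue of $\lambda$ modulo $q$ is within total variation distance $nmq/W\le1/16$ of the uniform distribution.

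Suppose for the moment that this residue is exactly uniform. By Lemma 3.1(a), so is that of $c$. The $n$ vectors $(c_{ij}b_i^{e_j})_j\in\mathbb F_q^m$ are then independent and uniform. Distinct nonzero 0-1 vectors are linearly independent in pairs, so the sums (3.6) for distinct nonempty sets $S$ are uniform and pairwise independent. The number of sets satisfying (3.6) has mean $(2^n-1)q^{-m}\ge8$, and its variance is at most its mean. It is therefore zero with probability at most $1/8$.

Altogether, $q$ fails to be resonant with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the resonant primes account for at least half of $\sum_{16T<q\le K}\log q$. In that event (3.7) follows from Theorem A.4(b). If this range contains no primes, the same theorem gives (3.7) with $\mathcal Q$ empty. Since $2^{-T^2}<1/2$, some choice satisfies both (b) and (c). □

## 4. LOCAL ESTIMATES FOR THE LEADING COEFFICIENT

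Throughout this section, fix a $(T,D)$-procedure which decides the consistency of $\Sigma(x)$ for all rational $x$, and assume that

$$D<\ell,\qquad T\ge\max\{4,\nu,\ell,1/\eta_0\}. \tag{4.1}$$

Take $A$ from Lemma 2.2, then $\xi^*$ and $x^*$ from Lemma 3.2, and finally $z_s$, $G_s$, $P$ and $F$ from Lemma 2.1.

By Lemmas 2.2 and 3.2(b), $F\circ\Phi$ divides a power of $\tau$ in the ring of germs at $(\xi^*,0)$. Since $\tau$ is prime in this ring and $F(x^*)=0$, we have

$$F(\Phi(\xi,\tau))=\tau^\kappa V(\xi,\tau),\qquad\kappa\ge1,\qquad\gamma\triangleq V(\xi^*,0)\ne0. \tag{4.2}$$

We will estimate $\gamma$ at every place of the number field $M=\mathbb Q(z_1,\dots,z_t)$. The order $\kappa$ may be exponentially large, but it will cancel.

Put $G_{t+1}=Z_{t+1}-P$, $z_{t+1}=0$ and $\delta_{t+1}=1$, so that $Z_{t+1}(x)=F(x)$. In terms of the increments $U_s=Z_s-z_s$, the equation $G_s=0$ reads

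$$U_s=R_s(U_1,\dots,U_s),\qquad R_s(U)\triangleq U_s-G_s(z+U)/\delta_s. \tag{4.3}$$

The polynomial $R_s$ has no constant term and no term which is a constant multiple of $U_s$. Hence (4.3) determines the Taylor coefficients of the germs recursively, first by degree and then by $s$. These coefficients lie in the ring generated by the $z_s$ and the $1/\delta_s$. In particular, $\gamma\in M$.

For a place $v$ of $M$, normalized as in Theorem A.3, define

$$B_v=\max_s\{1,|z_s|_v,|\delta_s|_v^{-1}\},\qquad L_v=\begin{cases}8^TB_v^{T+1}&\text{if } v\text{ is archimedean},\\ B_v^{T+1}&\text{otherwise.}\end{cases} \tag{4.4}$$

A nonarchimedean place is *good* if $B_v=1$, and *bad* otherwise.

The first lemma is a quantitative form of Eisenstein's theorem on algebraic power series. Its bound does not involve the degree of $M$.

**Lemma 4.1:** *At every place $v$, $\log|\gamma|_v\le\kappa(t+2)\log L_v$.*

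**Proof:** Write $L=L_v$. In what follows, replace sums of absolute values by maxima when $v$ is nonarchimedean. By Lemma 2.1(a), the absolute values of the coefficients of $R_s$ add up to at most $L$.

Restrict the germs to the line $x=\Phi(\xi^*,\tau)$. Each $U_s$ becomes a series in $\tau$ without constant term, equal to $0$ or $\tau$ for $s\le\nu$. Let $\rho=L^{-(t+2)}$, and put $\|\sum_iu_i\tau^i\|_E=\sum_{i\le E}|u_i|_v\rho^i$. We claim that

$$\|U_s\|_E\le L^s\rho\le1\qquad\text{for all } E\ge0 \text{ and } s\le t+1. \tag{4.5}$$

This is clear if $E=0$ or $s\le\nu$. We proceed by induction on $E$ and, for fixed $E$, on $s$.

A linear monomial of $R_s$ is some $U_r$ with $r<s$, so its seminorm is at most $L^{s-1}\rho$. In a monomial of higher degree, only the terms of order at most $E-1$ in each factor contribute. Its seminorm is therefore at most $(L^s\rho)^2\le L^{s-1}\rho$. Now (4.3) gives (4.5).

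The coefficient of $\tau^\kappa$ in $U_{t+1}$ is $\gamma$. Hence $|\gamma|_v\rho^\kappa\le1$. □

For a place $v$ above a prime $q$, we regard $M$ as a subfield of $\mathbb C_q$, the completion of an algebraic closure of $\mathbb Q_q$. Let $\mathcal O$ be the valuation ring of $\mathbb C_q$.

**Lemma 4.2:** *If $v$ is a bad place above $q$, then $\log B_v\ge(\log q)/D$.*

**Proof:** Let $s$ be the first index with $|z_s|_v>1$ or $|\delta_s|_v<1$. Since $x^*$ is an integer vector, $s>\nu$. Each earlier result is an integral root, with unit derivative, of a polynomial with integral coefficients. By induction and Hensel's lemma, $z_1,\dots,z_{s-1}$ lie in the maximal unramified extension of $\mathbb Q_q$.

Adjoining $z_s$ gives an extension of degree at most $D$, which also contains $\delta_s$. Its ramification index is at most $D$. Every absolute value greater than 1 in this extension is therefore at least $q^{1/D}$. □

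The next lemma is the main step, and it is where we use the fact that $\ell$ is a prime exceeding $D$.

**Lemma 4.3:** *If $v$ is a good place above a prime $q$ which is resonant for $\xi^*$, then $\log|\gamma|_v\le-\kappa\log q$.*

**Proof:** Since $v$ is good, the Taylor series of the $Z_s$ and of $F$ at $x^*$ have coefficients in $\mathcal O$. They converge on the open unit polydisc about $x^*$ in $\mathbb C_q^\nu$. Throughout this polydisc the equations $G_s=0$ hold and the derivatives $\partial G_s/\partial Z_s$ are units.

Let $S$ be as in (3.6), and let $\omega\in\mathbb C_q$ be a primitive $\ell$th root of unity. Let $\Omega$ be the linear map which multiplies $b_i$ by $\omega$ for $i\in S$ and fixes the other entries. Then

$$\Phi(\Omega b,c,\tau)=\Phi(b,c,\tau+\psi(b,c)),\qquad\psi\triangleq\sum_j(\omega^{e_j}-1)\chi_j. \tag{4.6}$$

The polynomial $\psi$ is nonzero, since $e_m=1$. By resonance, $|\psi(\xi^*)|_v\le1/q$. Consequently both

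$$F_1(b,c,\tau)\triangleq F(\Phi(b,c,\tau))\quad\text{and}\quad F_2(b,c,\tau)\triangleq F(\Phi(\Omega b,c,\tau)) \tag{4.7}$$

belong to the ring $\mathcal R=\mathcal O[[\xi-\xi^*,\tau]]$. By (4.2), $F_1=\tau^\kappa V$ with $V\in\mathcal R$.

We first show that $\tau^\kappa$ also divides $F_2$. To do so, we move to a nearby point at which $\Omega$ acts as a field automorphism.

Pick $i_0\in S$. Obtain $c'$ from $c^*$ by subtracting $\chi_j(\xi^*)/(b^*_{i_0})^{e_j}$ from $c^*_{i_0j}$, for each $j$. Pick $\theta\in\mathbb C_q$ transcendental over $\mathbb Q$, with $|\theta-1|_v<1$. Obtain $b'$ from $b^*$ by multiplying the entries indexed by $S$ by $\theta$. Then $\xi'=(b',c')$ lies in the open unit polydisc about $\xi^*$, the vector $c'$ is rational, and $\chi_j(\xi')=0$ for all $j$. Hence the point

$$x'\triangleq\Phi(b',c',0)=\Phi(\Omega b',c',0) \tag{4.8}$$

has all its coordinates in the field $M_0=\mathbb Q(\omega,\theta^\ell)$.

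Let $M'$ be the field generated over $M_0$ by the values $Z_s(x')$. It is reached by successive extensions of degree at most $D<\ell$, so the prime $\ell$ does not divide $[M':M_0]$. Since $\theta$ has degree $\ell$ over $M_0$, it has degree $\ell$ over $M'$ as well. Therefore $M'(\theta)$ has an automorphism $\sigma$ which fixes $M'$ and sends $\theta$ to $\omega\theta$. Note that $\sigma b'=\Omega b'$.

By the recursion (4.3), applied at $x'$, the Taylor series $F'$ of $F$ at $x'$ has coefficients in $M'$. The Taylor series of $F_1$ at $(\xi',0)$ is

$$F'\big(\Phi(b'+\beta,\,c'+\zeta,\,\tau)-x'\big)\in M'(\theta)[[\beta,\zeta,\tau]], \tag{4.9}$$

and it is divisible by $\tau^\kappa$. Apply $\sigma$ to its coefficients, and then substitute $\Omega\beta$ for $\beta$. Both operations preserve divisibility by $\tau^\kappa$, and together they turn (4.9) into the Taylor series of $F_2$ at $(\xi',0)$. Moving the center of a series in $\mathcal R$ from $\xi^*$ to $\xi'$ is an invertible operation which fixes $\tau$. Hence $\tau^\kappa$ divides $F_2$ in $\mathcal R$.

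By (4.6), $F_2=(\tau+\psi)^\kappa V(\xi,\tau+\psi)$. The element $\tau$ is prime in $\mathcal R$ and does not divide $\tau+\psi$. Therefore

$$V(\xi,\tau+\psi(\xi))=\tau^\kappa V_1(\xi,\tau)\quad\text{for some } V_1\in\mathcal R. \tag{4.10}$$

Evaluating at $\xi=\xi^*$ and $\tau=-\psi(\xi^*)$ gives $|\gamma|_v\le|\psi(\xi^*)|_v^\kappa\le q^{-\kappa}$. □

## 5. THE LOWER BOUND

**Theorem 5.1:** *Suppose that (4.1) holds and that a $(T,D)$-procedure decides the consistency of $\Sigma(x)$ for all rational $x$. Then it has a run, on an integer input with entries of $O(T^3)$ bits, whose height satisfies*

$$2^{n/m}=O\big(T^5(\mathcal H+1)\big). \tag{5.1}$$

**Proof:** Take the run considered in Section 4. Let $d_v$ be the weights of Theorem A.3, and put $\Gamma=\sum_vd_v\log B_v$.

Each $\delta_s$ is the value at $z$ of an integer polynomial of degree at most $T$ and norm at most $T4^T$. Since $t\le2T$, it follows that $\operatorname{ht}(1/\delta_s)=\operatorname{ht}(\delta_s)\le\log(T4^T)+2T^2\mathcal H$. Hence

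$$\Gamma\le\sum_s\operatorname{ht}(z_s)+\sum_s\operatorname{ht}(1/\delta_s)=O\big(T^3(\mathcal H+1)\big). \tag{5.2}$$

Let $\mathcal Q$ be as in Lemma 3.2(c). Apply the product formula to $\gamma\ne0$, using Lemma 4.3 at the good places above $\mathcal Q$ and Lemma 4.1 at all other places. After division by $\kappa$, we obtain

$$\sum_{q\in\mathcal Q}\ \sum_{v\mid q,\ v\text{ good}}d_v\log q\ \le\ (t+2)\sum_vd_v\log L_v\ \le\ (2T+2)\big(T\log8+(T+1)\Gamma\big). \tag{5.3a}$$

By Lemma 4.2,

$$\sum_{q\in\mathcal Q}\ \sum_{v\mid q,\ v\text{ bad}}d_v\log q\ \le\ D\Gamma\ \le\ T\Gamma. \tag{5.3b}$$

The weights of the places above each $q$ add up to 1. Adding (5.3a) and (5.3b) and using (5.2), we find that $\sum_{q\in\mathcal Q}\log q=O(T^5(\mathcal H+1))$. Now (3.7) gives (5.1). □

**Theorem 5.2:** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1)$ and $T\ge\max\{2,N,D,1/\eta\}$. Then every $(T,D)$-procedure which decides* CONS$(N,\eta)$ *has a run, on an input of encoding length at most $T^C$, whose height satisfies*

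$$T^C(\mathcal H+1)\ \ge\ 2^{N/\lceil\log_22D\rceil^2}. \tag{5.4}$$

**Proof:** By Theorem A.4(b), there is a prime $\ell$ with $D<\ell\le2D$. Let $m=\lceil\log_2\ell\rceil$, $n=\lfloor N/m\rfloor$ and $\eta_0=1/\lceil4/\eta\rceil$. If $n=0$, then (5.4) is trivial.

Otherwise, write $\Sigma(x)$ in the form (1.1). Introduce $N-nm$ further variables, add half their squared norm to every constraint, and repeat a constraint until there are $N+2$. This does not affect consistency. By (3.3), the result is an instance of CONS$(N,\eta)$.

Its $O(N^3)$ entries are affine functions of $x$, with a common denominator and numerators of size $T^{O(1)}$. Each can be computed by a subroutine of degree 1 and complexity $T^{O(1)}$. Placing these calls before the given procedure yields a $(T',D)$-procedure for $\Sigma(x)$, where $T'=T^{O(1)}$ satisfies (4.1).

Apply Theorem 5.1 to this procedure. The entries of $x^*$ and of the resulting instance have $T^{O(1)}$ bits. The height of the combined run therefore exceeds that of the given procedure's run by at most $T^{O(1)}$. Since $n/m\ge N/m^2-1$ and $m\le\lceil\log_22D\rceil$, inequality (5.4) follows. □

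For procedures built from arithmetic, QPs and square roots, which are the operations used in [Wie.1], we have $D=2$. The right-hand side of (5.4) is then $2^{N/4}$.

**Corollary 5.1:** *Fix $\eta\in(0,1)$. Suppose that, for each $N$, a $(T_N,D_N)$-procedure decides* CONS$(N,\eta)$*, and that the heights of all runs are bounded by one polynomial in the encoding length of the input. Then*

(a) *$T_N\ge2^{\Omega(N^{1/3})}$;*

(b) *$T_N\ge2^{\Omega(N)}$ if the $D_N$ are bounded.*

*In particular, no strongly polynomial procedure built from the subroutines of Proposition 2.1, with $r\le N^{1/4}$ in part (d), decides* CONS$(N,\eta)$.

**Proof:** Put $T=\max\{T_N,2,N,\lceil1/\eta\rceil\}$. We may assume that $D_N\le T$. The input of Theorem 5.2 has length at most $T^C$, so the left-hand side of (5.4) is polynomial in $T$. Thus

$$\lceil\log_22D_N\rceil^2\log T=\Omega(N),$$

which gives (a) and (b) for large $N$. By Proposition 2.1, a procedure as in the last assertion would have $\log T_N=O(N^{1/4}\log N)$, with a constant depending on the procedure. This contradicts (a). □

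By Theorem A.1, one call to a subroutine of complexity $2^{O(N\log N)}$ decides CONS$(N,\eta)$. Thus the least possible value of $\log T_N$ in Corollary 5.1 lies between two powers of $N$.

Our last result makes no assumption on heights. Give the inputs level 0, and give each result a level one greater than the largest level of its arguments (level 1 if it has none).

**Corollary 5.2:** *Under the assumptions of Theorem 5.2, some run contains a result of level at least*

$$\frac{N}{3\lceil\log_22D\rceil^2\log_2T}-O(1). \tag{5.5}$$

*If $T$ is polynomial in $N$, this is $\Omega(N/\log^3N)$.*

**Proof:** Let $u=g(w)$ be a result, and take $P$ as in (2.1). At a nonarchimedean place, $\max\{1,|u|_v\}$ is at most the largest absolute value of a coefficient of $P(w,\cdot)$ divided by that of the leading coefficient. At an archimedean place, it is at most twice this ratio. By the product formula,

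$$\operatorname{ht}(u)\le(T+1)\log2+T\sum_i\operatorname{ht}(w_i).$$

Hence the largest value of $\operatorname{ht}+1$ grows by a factor of at most $T^3$ from one level to the next. On the input of Theorem 5.2 it starts at $T^{O(1)}$. Comparison with (5.4) gives (5.5). □

## 6. CONCLUSION

The restriction to multiples of the identity in [Wie.1] marks a real boundary for exact procedures. For balls, one QP decides consistency. For ellipsoids arbitrarily close to balls, no strongly polynomial procedure in the sense of Section 2 does so, whichever subroutines of polynomial algebraic complexity it calls. This would remain true if a strongly polynomial algorithm for quadratic programming were found.

Our argument does not cover procedures which read the digits of their data, which take radicals of exponentially large order at unit cost, or which perform polynomially many deeply nested operations on numbers of unrestricted height. It places no obstacle in the way of approximate solution.

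## 7. APPENDIX

The first theorem is the case of one quantifier block of Theorem 1.2 in Part I of [Ren.1].

**Theorem A.1 [Ren.1]:** *Consider a formula over $\mathbb R$ with $l$ free variables and one block of $k$ quantified variables. Suppose that it involves $s$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $L$ bits. Then it is equivalent to a quantifier-free formula involving $(sd)^{O(kl)}$ integer polynomials, of degree $(sd)^{O(k)}$, with coefficients of $(L+l)(sd)^{O(k)}$ bits.* □

**Theorem A.2 [Hei.1]:** *The degrees of the irreducible components of the common complex zero set of $s$ polynomials of degree at most $d\ge1$ add up to at most $d^s$. The closure of a linear projection of an irreducible variety $Y$ has degree at most $\deg Y$.* □

**Theorem A.3 [Bom.1, Chapter 1]:** *For each place $v$ of a number field $M$, let $|\cdot|_v$ extend the usual real or $q$-adic absolute value on $\mathbb Q$, and let $d_v=[M_v:\mathbb Q_v]/[M:\mathbb Q]$. The weights $d_v$ above each place of $\mathbb Q$ add up to 1. Every nonzero $z\in M$ satisfies the product formula $\sum_vd_v\log|z|_v=0$. The height*

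$$\operatorname{ht}(z)\triangleq\sum_vd_v\log\max\{1,|z|_v\}$$

*does not depend on the choice of $M$, and $\operatorname{ht}(1/z)=\operatorname{ht}(z)$ for $z\ne0$.* □

**Theorem A.4:** (a) [Sch.1] *A nonzero complex polynomial of degree $d$ vanishes with probability at most $d/W$ at a point whose coordinates are independent and uniform in $\{1,\dots,W\}$.*

(b) [Har.1, Chapter XXII] *For $K\ge2$, the sum of $\log q$ over the primes $q\le K$ lies between two positive absolute constants times $K$. For every integer $D\ge1$, there is a prime in $(D,2D]$.* □

## 8. REFERENCES

[Aus.1] A. Auslender, R. Shefi and M. Teboulle, "A Moving Balls Approximation Method for a Class of Smooth Constrained Minimization Problems", *SIAM J. Optim.*, Vol. 20, pp. 3232-3259, 2010.

[Baj.1] C. Bajaj, "The Algebraic Degree of Geometric Optimization Problems", *Discrete Comput. Geom.*, Vol. 3, pp. 177-191, 1988.

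[Bar.1] A. I. Barvinok, "Feasibility Testing for Systems of Real Quadratic Equations", *Discrete Comput. Geom.*, Vol. 10, pp. 1-13, 1993.

[Ben.1] M. Ben-Or, "Lower Bounds for Algebraic Computation Trees", *Proc. 15th ACM STOC*, pp. 80-86, 1983.

[Bie.1] D. Bienstock, "A Note on Polynomial Solvability of the CDT Problem", arXiv:1406.6429.

[Blu.1] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[Bod.1] M. Bodirsky, G. Loho and M. Skomra, "Reducing Stochastic Games to Semidefinite Programming", arXiv:2411.09646.

[Bom.1] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[Cuc.1] F. Cucker, "$\mathrm P_{\mathbb R}\ne\mathrm{NC}_{\mathbb R}$", *J. Complexity*, Vol. 8, pp. 230-238, 1992.

[Cuc.2] F. Cucker, M. Shub and S. Smale, "Separation of Complexity Classes in Koiran's Weak Model", *Theoret. Comput. Sci.*, Vol. 133, pp. 3-14, 1994.

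[Cui.1] B. Cui, H. Li and X. Miao, "Extending Tardos's Theorem to Separable Convex Quadratic Programming", arXiv:2610.07465.

[Gro.1] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[Har.1] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press, 1979.

[Hei.1] J. Heintz, "Definability and Fast Quantifier Elimination in Algebraically Closed Fields", *Theoret. Comput. Sci.*, Vol. 24, pp. 239-277, 1983.

[Nie.1] J. Nie and K. Ranestad, "Algebraic Degree of Polynomial Optimization", *SIAM J. Optim.*, Vol. 20, pp. 485-502, 2009.

[Pol.1] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, 1971.

[Ram.1] M. V. Ramana, "An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications", *Math. Programming*, Vol. 77, pp. 129-162, 1997.

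[Ren.1] J. Renegar, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Parts I-III", *J. Symbolic Comput.*, Vol. 13, pp. 255-352, 1992.

[Rez.1] B. Reznick, "Forms Derived from the Arithmetic-Geometric Inequality", *Math. Ann.*, Vol. 283, pp. 431-464, 1989.

[Sch.1] J. T. Schwartz, "Fast Probabilistic Algorithms for Verification of Polynomial Identities", *J. ACM*, Vol. 27, pp. 701-717, 1980.

[Shu.1] M. Shub and S. Smale, "On the Intractability of Hilbert's Nullstellensatz and an Algebraic Version of 'NP ≠ P?'", *Duke Math. J.*, Vol. 81, pp. 47-54, 1995.

[Slo.1] L. Slot, D. Steurer and M. Wiedmer, "Hesse's Redemption: Efficient Convex Polynomial Programming", arXiv:2511.03440.

[Tar.1] S. P. Tarasov and M. N. Vyalyi, "Semidefinite Programming and Arithmetic Circuit Evaluation", *Discrete Appl. Math.*, Vol. 156, pp. 2070-2078, 2008.

[Tar.2] É. Tardos, "A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs", *Oper. Res.*, Vol. 34, pp. 250-256, 1986.

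[Wie.1] E. J. Wiest and E. Polak, "A Generalized Quadratic Programming-Based Phase I-Phase II Method for Inequality-Constrained Optimization", Memorandum UCB/ERL M90/46, University of California, Berkeley, 1990.
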